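# Limit Laws of Asynchronous Q-learning without a Unique Optimal Policy: A Switching System Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Central limit theorems for Q-learning rely on a unique optimal policy, or on a similar condition under which the algorithm eventually behaves like a linear system. This paper removes that condition under Markovian observations. For the step-size $\theta/N$, where $N$ is the visit count, we determine the convergence rate and the limit of the final iterate for every $\theta>0$ and every finite Markov decision process with nondegenerate noise. With $\lambda=\theta(1-\gamma)$, the rate is $k^{-1/2}$ if $\lambda>1/2$ and $k^{-\lambda}$ if $\lambda<1/2$. At $\lambda=1/2$ it is $\log k/\sqrt k$ or $\sqrt{\log k/k}$, according to whether some tie between optimal actions is recurrent. The limits are generally not Gaussian, and they include the largest eigenvalue of the Gaussian unitary ensemble. We also show that ties destroy the $k^{-1/2}$ rate of Polyak–Ruppert averaging, and we construct asymptotically exact confidence intervals that remain valid with ties. The analysis represents the error as a supremum of Gaussian integrals over switching signals.

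## 1 Introduction

Q-learning [1] is a basic algorithm of reinforcement learning. Its almost sure convergence is classical [2], and its worst-case sample complexity is known up to logarithmic factors [8, 9]. Worst-case bounds, however, do not say how large the error is on a given problem or how it is distributed.

Lim and Lee [3] model asynchronous Q-learning with the step-size $\theta/(k+\xi)$ as a time-varying switching system. They enclose it between a linear lower system and a switching upper system, and obtain an $O(\sqrt{\log k/k})$ bound for large $\theta$. They also suggest that the upper system may be what limits the speed of the algorithm.

If the optimal policy is unique, the switching stops after finitely many steps and linear theory applies. If two actions are optimal at some state, for instance because two routes are equally good, the switching can continue forever. This raises three questions.

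1. What are the exact rate and the limit law of the final iterate, for each $\theta$?
2. Can Q-learning really be slower than its lower comparison system?
3. Do averaging and confidence intervals survive persistent switching?

**Contributions.**

1) We determine the limit of the final iterate. Let $\lambda$ be the decay rate of the slowest mode that corresponds to an optimal policy. For visit-count step-sizes, $\lambda=\theta(1-\gamma)$, and the following classification is complete.

| Case | Exact order of $Q_k-Q^*$ | Limit after rescaling | Theorem |
|---|---|---|---|
| $\lambda>1/2$ | $k^{-1/2}$ | supremum of Gaussian integrals | 4.1 |
| $\lambda=1/2$, no recurrent tie | $\sqrt{\log k/k}$ | Brownian last-passage value | 5.1 |
| $\lambda=1/2$, recurrent tie | $\log k/\sqrt k$ | deterministic overestimation | 5.2 |
| $\lambda<1/2$ | $k^{-\lambda}$ | random eigenvector | 6.1 |

2) For the step-size $\theta/(k+\xi)$ of [3], we prove that the rate $k^{-1/2}$ holds if and only if $\lambda>1/2$. The other three limits exist under a structural condition, Assumption 3.1. The bottleneck suggested in [3] is real: a lower comparison system can have rate $k^{-1/2}$ while Q-learning almost surely overestimates at a polynomially slower rate.

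3) For step-sizes of order $k^{-\omega}$ with $\omega<1$, ties give the averaged iterate an error of exact order $k^{-\omega/2}$. For $\omega>3/4$, its fluctuations around this bias are nevertheless Gaussian and of order $k^{-1/2}$. This yields asymptotically exact confidence intervals from one run of unmodified Q-learning.

**Related Works.**

1. *Convergence rates.* Szepesvári [7] gave almost sure upper bounds whose exponent depends on the discount factor. Sharp worst-case bounds appear in [8, 9]. The threshold $1/2$ is classical for smooth stochastic approximation [15], and Devraj and Meyn [10] studied it for Q-learning through linearization.

2. *Distributional results.* The Gaussian approximations in [11, 12] and the expansion in [13] assume a unique optimal policy or a smoothness condition that plays the same role.

3. *Ties.* The closest work is that of Zhang, Huo, Chen and Xie [14]. For constant step-sizes $\alpha$ and independent samples, they prove that the rescaled stationary law converges as $\alpha\to0$. They find a bias of order $\sqrt\alpha$ and reduce it by extrapolation. The existence of this bias and the idea of extrapolating it away are theirs. We treat diminishing step-sizes and Markovian data, identify the limit by a variational formula, and obtain the critical and subcritical laws. Inference for optimal values without uniqueness has been developed for other estimators, using sequential sample splitting [16, 17].

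4. *Control system approach.* The comparison systems come from [3, 4]. Lee [5, 6] refined the resulting bounds using joint spectral radii and a separation of positive and negative errors.

Section 2 gives the setting, and Section 3 reduces Q-learning to a switching diffusion. Sections 4–6 treat its stable, critical and unstable regimes. Section 7 treats averaging. Three technical proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

Vector inequalities and maxima are entrywise, and entries are written $y(x)$ or $y_x$. The norm $\|\cdot\|$ is the maximum norm, and $\|y\|_u=\max_x|y(x)|/u(x)$ for $u>0$. The letters $p,q,\nu,\ell$ denote row vectors, and $e_x$ is a unit row vector. Convergence in law is written $\Rightarrow$.

Constants $c,C>0$ may depend on the model and the step-size. An $O(\cdot)$ bound on a random quantity holds almost surely with a random constant, and $\epsilon>0$ is arbitrarily small. Functions of bounded variation are integrated against continuous paths in the Riemann–Stieltjes sense.

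A matrix $A$ is *Metzler* if its off-diagonal entries are nonnegative. Then $e^{tA}\ge0$, and the largest real part of an eigenvalue is itself an eigenvalue with a nonnegative left eigenvector. If $A$ is also Hurwitz, then $-A^{-1}\ge0$.

### 2.2 Markov decision process

Let $\mathcal X=\mathcal S\times\mathcal A$ be finite and let $\gamma\in(0,1)$. Given the past and the current pair $x_k=(s_k,a_k)$, the reward and next state $(r_k,s_{k+1})\in[-1,1]\times\mathcal S$ have a law that depends only on $x_k$. Let $P\in\mathbb R^{\mathcal X\times\mathcal S}$ be the transition matrix, and let $Q^*,V^*$ be the optimal value functions.

Write $\mathcal A^*(s)$ for the set of optimal actions at $s$ and $\Theta^*$ for the set of deterministic optimal policies. Put
$$(\Pi^\pi y)(s)=y(s,\pi(s)),\qquad (\mathcal My)(s)=\max_{a\in\mathcal A^*(s)}y(s,a).$$

A state is *tied* if $|\mathcal A^*(s)|\ge2$. A pair $x$ *leads to a tie* if, after taking $x$ and then acting optimally, a tied state is entered with positive probability. The choice of optimal policy is irrelevant here, since all of them agree until the first tie.

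### 2.3 Revisit Q-learning

Actions are drawn from a fixed behavior policy $\beta$, starting from any initial distribution. Two assumptions hold throughout.

**Assumption 2.1.** The chain $(x_k)$ is irreducible on $\mathcal X$. Its stationary distribution is denoted by $d$.

**Assumption 2.2.** For every $x$, $\sigma^2(x):=\operatorname{Var}(r_k+\gamma V^*(s_{k+1})\mid x_k=x)>0$.

Starting from any fixed $Q_0$, Q-learning changes only the current entry:
$$Q_{k+1}(x_k)=Q_k(x_k)+\alpha_k\Big(r_k+\gamma\max_aQ_k(s_{k+1},a)-Q_k(x_k)\Big).$$
Let $N_k(x)$ be the number of visits to $x$ before time $k$. We consider
$$\alpha_k=\frac{\theta}{(k+\xi)^\omega}\quad\text{(global clock)},\qquad \alpha_k=\frac{\theta}{(N_k(x_k)+\xi)^\omega}\quad\text{(visit counts)},$$
where $1/2<\omega\le1$ and $\xi^\omega\ge\theta>0$. Since $N_k(x)/k\to d(x)$, the step-sizes used at each pair are square summable and not summable. Hence $E_k:=Q_k-Q^*\to0$ almost surely [2]. We write $E(v)$, $v\ge1$, for the linear interpolation of $(E_k)$.

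## 3 Control system approach

### 3.1 Switching system

Let $\vartheta(x)=\theta$ for the global clock and $\vartheta(x)=\theta d(x)^{-\omega}$ for visit counts. Define
$$\kappa=\vartheta d,\qquad K=\operatorname{diag}(\kappa),\qquad \Gamma=\operatorname{diag}(\vartheta\sigma\sqrt d),$$
$$T_\pi=K(\gamma P\Pi^\pi-I),\qquad F(y)=K(\gamma P\mathcal My-y)=\max_{\pi\in\Theta^*}T_\pi y.$$
A policy in $\Theta^*$ that is greedy for $y$ attains this maximum in all entries at once.

Let $-\lambda_\pi$ be the largest real part of an eigenvalue of the Metzler matrix $T_\pi$, and let
$$\lambda=\min_{\pi\in\Theta^*}\lambda_\pi.$$
Since $T_\pi\mathbf 1=-(1-\gamma)\kappa$, we have $\lambda\ge(1-\gamma)\min_x\kappa(x)>0$.

Set $\iota=1/2$ if $\omega=1$ and $\iota=0$ otherwise. Put $A_\pi=T_\pi+\iota I$ and $G(y)=F(y)+\iota y$. The rescaled error will be compared with the switching diffusion
$$dY=G(Y)\,dt+\Gamma\,dW,\tag{1}$$
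where $W$ is a standard Brownian motion in $\mathbb R^{\mathcal X}$. Because $G$ is Lipschitz, (1) can be solved for each continuous path $W$.

A *signal* is a function $t\mapsto\pi_t\in\Theta^*$ with finitely many switches. A *switching path* is a solution of $\dot p_t=p_tA_{\pi_t}$ with $p_0\ge0$. It stays nonnegative. With the inflow $f_p=\gamma pKP$, its equation reads
$$\dot p_t(s,a)=f_{p_t}(s)\mathbf 1\{\pi_t(s)=a\}-(\kappa(s,a)-\iota)p_t(s,a).\tag{2}$$
Let $\mathcal P(q)$ be the set of switching paths from $q$. The suprema over $\mathcal P(q)$ below are unchanged if the switching times are required to be rational, so they are measurable.

### 3.2 A common diagonal transformation

**Lemma 3.1.** For every $\lambda'<\lambda$ there is $u>0$ with $F(u)\le-\lambda'u$. Whenever $u>0$ and $\lambda'$ satisfy this inequality, the following hold.

1) Every switching path satisfies $p_tu\le e^{(\iota-\lambda')t}p_0u$.

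2) If $\dot\Delta=F(y+\Delta)-F(y)+\rho$ for some functions $y$ and $\rho$, then $\frac{d}{dt}\|\Delta\|_u\le-\lambda'\|\Delta\|_u+\|\rho\|_u$ almost everywhere. The same holds with $G$ and $\lambda'-\iota$ in place of $F$ and $\lambda'$.

*Proof.* We use policy iteration, as in [24]. For $\pi\in\Theta^*$, let $u_\pi=-(T_\pi+\lambda'I)^{-1}\mathbf 1>0$. Choose $\pi$ maximizing $\mathbf 1^\top u_\pi$, and let $\pi'\in\Theta^*$ be greedy for $u_\pi$. Then $(T_{\pi'}+\lambda'I)u_\pi\ge-\mathbf 1$, so $u_{\pi'}\ge u_\pi$. Maximality forces equality, and hence $F(u_\pi)+\lambda'u_\pi=-\mathbf 1$.

Item 1) follows from $A_\pi u\le(\iota-\lambda')u$. For small $h>0$, the map $y\mapsto y+hF(y)$ is monotone and sublinear, and it sends $u$ below $(1-h\lambda')u$. It is therefore $(1-h\lambda')$-Lipschitz in $\|\cdot\|_u$, which gives 2). ∎

The limit laws for $\lambda\le1/2$ use the endpoint $\lambda'=\lambda$.

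**Assumption 3.1** (Sections 5 and 6 only)**.** There is $u>0$ with $F(u)\le-\lambda u$.

*For visit counts and $\omega=1$, this assumption always holds.* Indeed, $K=\theta I$, so $\lambda=\theta(1-\gamma)$ and $u=\mathbf 1$ works. It holds in the same way for the global clock when $d$ is uniform.

### 3.3 Variational formula

**Lemma 3.2.** Let $w$ be continuous with $w(0)=0$, and let $y(t)=\int_0^tG(y)\,dv+w(t)$. For $L>0$, put $\tilde w(t)=w(L)-w(L-t)$. Then, for every $q\ge0$,
$$q\,y(L)=\sup_{p\in\mathcal P(q)}\int_0^Lp_t\,d\tilde w(t).$$

*Proof.* The product rule for $p_ty(L-t)$ gives
$$q\,y(L)=\int_0^Lp_t\,d\tilde w(t)+\int_0^Lp_t\big[G(y(L-t))-A_{\pi_t}y(L-t)\big]dt.$$
The last integral is nonnegative. It tends to zero when the signal is chosen greedily at the points of a grid of vanishing mesh, because $y$ is uniformly continuous. ∎

Suppose that $\lambda>\iota$, and take $W$ two-sided. By Lemma 3.1, $\|p_t\|+\|\dot p_t\|\le Ce^{-ct}$ on $\mathcal P(e_x)$. Solutions of (1) started from zero at time $-n$ therefore converge locally uniformly to the solution
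$$Y_x(t)=\sup_{p\in\mathcal P(e_x)}\int_0^\infty p_v\Gamma\,d_v\big(W(t)-W(t-v)\big).\tag{3}$$
This solution is stationary and ergodic, being a fixed function of the shifted increments of $W$. Integration by parts shows that $\sup_{[0,1]}\|Y\|$ has all moments, so $Y(t)=O(t^\epsilon)$ by the Borel–Cantelli lemma.

### 3.4 Strong approximation

Let $\tau(v)=\int_1^vz^{-\omega}dz$.

**Proposition 3.1.** Q-learning can be constructed together with a filtration $(\mathcal G_t)$ and a $(\mathcal G_t)$-Brownian motion $W$ so that the following hold.

1) If $\omega<1$, then for every $r<\min\{\omega-1/4,\,1-\omega/2\}$ and with $Y$ as in (3),
$$E(v)=v^{-\omega/2}Y(\tau(v))+O(v^{-r}).$$

2) If $\omega=1$, then $X(t):=e^{t/2}E(e^t)$ satisfies
$$dX=G(X)\,dt+\Gamma\,dW+dR,$$
where $R$ is continuous and $R(t)=O(e^{-\eta t})$ for some $\eta>0$.

3) If $\omega=1$, then $X(t)$ equals a $\mathcal G_{t+1}$-measurable vector outside an event whose probability tends to zero as $t\to\infty$.

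The proof is in Appendix A.1. When $\omega=1$ and $Y$ solves (1) on $[t_0,\infty)$, Lemma 3.1 applied to $\Delta=X-Y-R$ gives
$$\|\Delta(t)\|_u\le e^{(\frac12-\lambda')(t-t_0)}\|\Delta(t_0)\|_u+C\int_{t_0}^te^{(\frac12-\lambda')(t-v)}\|R(v)\|\,dv.\tag{4}$$

## 4 Analysis of the stable regime

**Theorem 4.1.** Suppose that $\omega<1$, or that $\omega=1$ and $\lambda>1/2$. Then $k^{\omega/2}(Q_k-Q^*)\Rightarrow\mathcal Y$, where
$$\mathcal Y(x)=\sup_{p\in\mathcal P(e_x)}\int_0^\infty p_t\Gamma\,dW(t).$$
If $x$ does not lead to a tie, then $\mathcal Y(x)$ is a centered Gaussian. Otherwise, it has strictly positive mean and is not Gaussian.

*Proof.* Let $Y$ be the stationary solution (3), whose marginal law is that of $\mathcal Y$. We have $k^{\omega/2}E_k-Y(\tau(k))\to0$ almost surely. For $\omega<1$, this follows from Proposition 3.1 with $r>\omega/2$. For $\omega=1$, it follows from (4) with $1/2<\lambda'<\lambda$. This proves the convergence.

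If $x$ does not lead to a tie, the inflow in (2) vanishes at all tied states. Then $\mathcal P(e_x)$ has one element, and $\mathcal Y(x)$ is a Wiener integral.

Otherwise, two constant signals that differ at a first reachable tied state give different paths. Their integrals $I_1,I_2$ are different centered Gaussian variables, so
$$\mathbb E\mathcal Y(x)\ge\mathbb E\max(I_1,I_2)=\tfrac12\mathbb E|I_1-I_2|>0.$$

Suppose that $\mathcal Y(x)$ were Gaussian, and let $\varsigma^2=\sup_p\int_0^\infty\|p_t\Gamma\|_2^2\,dt$. Since $\mathcal Y(x)$ dominates each of the integrals, comparison of upper tails gives $\operatorname{Var}\mathcal Y(x)\ge\varsigma^2$.

A finite maximum of the integrals has Gaussian gradient of norm at most $\varsigma$. Its Wiener chaos components $\mathcal H_n$ therefore satisfy $\sum_{n\ge1}n\,\mathbb E\mathcal H_n^2\le\varsigma^2$, and this bound passes to the $L^2$ limit $\mathcal Y(x)$. As the variance is $\sum_{n\ge1}\mathbb E\mathcal H_n^2$, all components with $n\ge2$ vanish.

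Thus $\mathcal Y(x)$ is a constant plus a Wiener integral $I_0$. Each $\int p\Gamma\,dW-I_0$ is then a centered Gaussian that is bounded above, so it is zero. This contradicts $I_1\ne I_2$. ∎

A constant signal gives the limiting form of the lower comparison system of [3]. The supremum over all signals measures exactly what switching adds to it.

Next, let $\omega=1$ and $\mu:=1/2-\lambda\ge0$. Choose $\pi$ with $\lambda_\pi=\lambda$, and a nonzero $\ell\ge0$ with $\ell A_\pi=\mu\ell$. Since $\ell G(y)\ge\mu\ell y$, Proposition 3.1 gives, uniformly in $L\ge0$,
$$e^{-\mu L}\ell X(t+L)\ge\ell X(t)+\int_t^{t+L}e^{-\mu(v-t)}\ell\Gamma\,dW(v)-O(e^{-\eta t}).\tag{5}$$

**Theorem 4.2.** For $\omega=1$, the sequence $\sqrt k(Q_k-Q^*)$ is tight if and only if $\lambda>1/2$.

*Proof.* Sufficiency is Theorem 4.1. Suppose that $\lambda\le1/2$ and that $X$ is tight. Take $L\ge2$ and split the integral in (5) at $t+1$.

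For some constant $M>0$, the sum of $\ell X(t)$ and the first part is at least $-M$ with probability at least $1/2$. Up to a set of vanishing probability, this event belongs to $\mathcal G_{t+1}$.

The second part is independent of $\mathcal G_{t+1}$ and has law $N(0,v_L^2)$, where $v_L\ge v_2>0$. It exceeds $M+2v_L$ with probability at least some $c>0$ that does not depend on $L$. Hence
$$\liminf_{t\to\infty}\mathbb P\big(\ell X(t+L)\ge e^{\mu L}v_L\big)\ge c/2.$$
Since $e^{\mu L}v_L\to\infty$ as $L\to\infty$, this contradicts tightness. ∎

## 5 Analysis of the critical regime

In Sections 5.1 and 5.2, we take $\omega=1$ and $\lambda=1/2$, and impose Assumption 3.1. The paths in $\mathcal P(e_x)$ and their derivatives are then uniformly bounded. If $Y$ solves (1) with $Y(0)=0$, then (4) gives
$$X(t)-Y(t)=O(1).\tag{6}$$
Moreover, $G(u)\le0$ implies $\bar\kappa:=\kappa-1/2>0$.

**Definition 5.1.** A vector $\nu\ge0$ is *balanced* if it vanishes on suboptimal pairs and
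$$\sum_a\bar\kappa(s,a)\nu(s,a)=f_\nu(s)\quad\text{for all }s.$$
There is a *recurrent tie* if some balanced vector is positive at two pairs with the same state.

For visit counts, $\bar\kappa=\gamma\theta$. The balanced vectors are then the multiples of stationary state–action distributions of randomized optimal policies. In this case, a recurrent tie means that some stationary optimal policy randomizes at one of its recurrent states.

The vector $\ell$ in (5) is balanced. Every balanced $\nu$ satisfies
$$\nu G(y)=\sum_{s,a}\bar\kappa(s,a)\nu(s,a)\big[(\mathcal My)(s)-y(s,a)\big]\ge0.\tag{7}$$
Write $q\to q'$ if $q'$ lies in the closure of $\{p_t:p\in\mathcal P(q),\ t\ge0\}$.

### 5.1 No recurrent tie

An *itinerary from $x$* is a step function on $[0,1]$ whose successive values $q_1,\dots,q_n$ are balanced and satisfy $e_x\to q_1\to\cdots\to q_n$. Let $\mathcal I_x$ be the set of these itineraries.

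**Lemma 5.1.** If there is no recurrent tie, the elements of $\mathcal P(e_x)$ and $\mathcal I_x$ have uniformly bounded total variation. Moreover, for every continuous $w$,
$$\lim_{L\to\infty}\sup_{p\in\mathcal P(e_x)}\int_0^1p_{Lv}\,dw(v)=\sup_{q\in\mathcal I_x}\int_0^1q(v)\,dw(v).$$

The proof is in Appendix A.2.

**Theorem 5.1.** If there is no recurrent tie, then
$$\sqrt{\frac{k}{\log k}}\,(Q_k-Q^*)\Rightarrow\mathcal L^\Gamma,\qquad \mathcal L^\Gamma(x)=\sup_{q\in\mathcal I_x}\int_0^1q(v)\Gamma\,dW(v).$$
The limit is not deterministic.

*Proof.* By Lemma 3.2 and Brownian scaling, $L^{-1/2}Y(L)$ has the law of the vector with entries $\sup_{p\in\mathcal P(e_x)}\int_0^1p_{Lv}\Gamma\,dW(v)$. Apply Lemma 5.1 and (6) with $L=\log k$. Finally, (7) gives $\ell Y(L)\ge\ell\Gamma W(L)$, so $\ell\mathcal L^\Gamma$ is unbounded above. ∎

### 5.2 Recurrent ties

The next lemma holds in every regime.

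**Lemma 5.2.** Let $L_G$ be a Lipschitz constant of $G$. Any adapted solution of (1) that has run for time at least $1/L_G$ satisfies
$$\mathbb E|Y_x(t)-Y_{x'}(t)|\ge c\|\Gamma\|/\sqrt{L_G}\qquad(x\ne x').$$
Here $c$ depends only on $|\mathcal X|$ and the condition number of $\Gamma$.

*Proof.* Let $h\le1/L_G$, and let $\varphi_h$ be the flow of $\dot y=G(y)$. By Gronwall's inequality,
$$Y(t)=\varphi_h(Y(t-h))+\Gamma(W(t)-W(t-h))+\rho,\qquad \mathbb E\|\rho\|\le C\|\Gamma\|L_Gh^{3/2}.$$
Shifting a centered Gaussian cannot reduce its mean absolute value. The expectation in the statement is therefore at least $\|\Gamma\|\sqrt h\,(c-CL_Gh)$. Take $h$ to be a small multiple of $1/L_G$. ∎

**Theorem 5.2.** If there is a recurrent tie, there is a deterministic vector $b\ge0$, $b\ne0$, such that
$$\frac{\sqrt k}{\log k}\,(Q_k-Q^*)\to b\quad\text{in probability}.$$

*Proof.* Let $m(L)=\mathbb EY(L)$. Lemma 3.2, the bounds on $p$ and $\dot p$, and the Gaussian Poincaré inequality give
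$$m(L)\ge0,\qquad\|m(L+t)-m(L)\|\le C(1+t),\qquad\operatorname{Var}Y_x(L)\le CL.\tag{8}$$
By (6) and the variance bound, it suffices to show that $m(L)/L$ has a nonzero limit.

Put $\hat m_x(L)=\sup\{q\,m(L):e_x\to q\}$. Cut a path of length $nL$ into $n$ blocks. By Lemma 3.2, its integral over a block is at most $\sup_{e_x\to q}qY'$, where $Y'$ has the law of $Y(L)$. Hence
$$m_x(nL)\le n\big(\hat m_x(L)+C\sqrt L\big).$$

If a fixed signal leads from $e_x$ to $q$ in time $t$, then following it and optimizing afterwards gives $m_x(t+L)\ge q\,m(L)$. Finitely many such $q$ form an $\epsilon$-net of $\{q:e_x\to q\}$. With (8), this yields
$$\hat m_x(L)\le m_x(L)+C_\epsilon+C\epsilon(1+L).$$
Combine the last two displays and let $n\to\infty$, using (8) between multiples of $L$. Then take the lower limit as $L\to\infty$, and let $\epsilon\to0$. We obtain $\limsup m_x(L)/L\le\liminf m_x(L)/L$, so $b=\lim m(L)/L$ exists.

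Finally, let $\nu$ be balanced and positive at $x=(s,a)$ and $x'=(s,a')$. By (7) and Lemma 5.2,
$$\nu m(L)=\int_0^L\mathbb E\,\nu G(Y)\,dt\ge c\int_0^L\mathbb E|Y_x-Y_{x'}|\,dt\ge cL-C.$$
Thus $b\ne0$. ∎

### 5.3 Long horizons and random matrices

The same dichotomy governs the usual rescaled linear step-size when the horizon $H=1/(1-\gamma)$ is large. To keep the ties fixed as $\gamma$ varies, suppose that the largest mean reward at each state is zero. Then $V^*=0$, and neither $\mathcal A^*$ nor $\Sigma:=\operatorname{diag}(\sigma/\sqrt d)$ depends on $\gamma$.

Recurrent ties and itineraries now refer to the matrices $P\Pi^\pi-I$. Up to a positive factor, these are the critical matrices $A_\pi$ for visit counts.

**Proposition 5.1.** In this setting, use visit counts with $\omega=1$ and $\theta=H$, and let $\mathcal Y$ be the limit in Theorem 4.1. As $\gamma\to1$:

1) if there is no recurrent tie, then $\mathcal Y/H\Rightarrow\mathcal L^\Sigma$;

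2) if there is a recurrent tie, then $\mathbb E\|\mathcal Y\|$ has exact order $H^{3/2}$.

*Proof.* Constants in this proof do not depend on $\gamma$. With $L=H-1$, we have $A_\pi=L(P\Pi^\pi-I)-I/2$ and $\Gamma=H\Sigma$. Therefore
$$\mathcal Y(x)/H=\sup_p\int_0^\infty p_{Lt}\Sigma\,dw(t),\qquad w(t)=\int_0^te^{-v/2}dW(v),$$
where $p$ ranges over the switching paths of $P\Pi^\pi-I$ from $e_x$. Here $w(t)=W'(1-e^{-t})$ for a Brownian motion $W'$.

In case 1), Lemma 5.1 applies on each interval $[0,t_*]$. Its variation bound shows that later times contribute at most $C\sup_{t\ge t_*}\|w(t)-w(t_*)\|$, which tends to zero. Itineraries are preserved by increasing time changes, so the limit is $\mathcal L^\Sigma$.

In case 2), split time into intervals of length $1/L$. On the interval starting at $t$, the function $v\mapsto e^{-v/2}p_{Lv}$ has size and variation at most $Ce^{-t/2}$. The oscillation of $W$ there has mean at most $C/\sqrt L$. Summing gives $\mathbb E\|\mathcal Y\|\le CH\sqrt L$.

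For the lower bound, take $\nu$ as in the preceding proof. Stationarity gives $\mathbb E\,\nu G(\mathcal Y)=0$, so by Lemma 5.2,
$$\tfrac12\nu\,\mathbb E\mathcal Y=L\sum_{s,a}\nu(s,a)\,\mathbb E\big[(\mathcal M\mathcal Y)(s)-\mathcal Y(s,a)\big]\ge cH\sqrt L.\qquad∎$$

Consider now a cycle of $n$ states with two deterministic actions, *stay* and *go*, sampled with equal probability. Going from $n$ to $1$ has mean reward $-1/2$. All other pairs have mean reward zero. Each reward is its mean plus an independent fair sign times $1/2$.

Let $\mathsf G_n$ be the largest eigenvalue of an $n\times n$ matrix from the Gaussian unitary ensemble, with entries of variance one.

**Corollary 5.1.** On this cycle, use visit counts with $\omega=1$. If $\theta=H/2$, then for every $\gamma$,
$$\frac1\theta\sqrt{\frac{2k}{n\log k}}\;Q_k(1,\text{stay})\Rightarrow\mathsf G_n.$$
If $\theta=H$, then $\theta^{-1}\sqrt{2k/n}\;Q_k(1,\text{stay})\Rightarrow\mathsf G_n$ as first $k\to\infty$ and then $\gamma\to1$.

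*Proof.* Here $Q^*(1,\text{stay})=0$ and $\Gamma=\theta\sqrt{n/2}\,I$. Every pair except $(n,\text{go})$ is optimal. Balanced vectors are supported on the *stay* pairs, so there is no recurrent tie.

Along a switching path from $(1,\text{stay})$, the total mass is one and the mass of the states $\{1,\dots,i\}$ is nonincreasing. By quantile coupling, each itinerary is a mixture of itineraries that move a unit mass through the states in nondecreasing order. All of the latter are attainable. Hence $\mathcal L^I(1,\text{stay})$ equals
$$\max_{0=t_0\le\dots\le t_n=1}\sum_{i=1}^n\big(W_i(t_i)-W_i(t_{i-1})\big),$$
with independent standard Brownian motions $W_i$. This is the tandem-queue functional of Glynn and Whitt [18]. It has the law of $\mathsf G_n$ by the theorem of Baryshnikov [19] and Gravner, Tracy and Widom [20]. Apply Theorem 5.1 and Proposition 5.1. ∎

## 6 Analysis of the unstable regime

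In this section, $\omega=1$, $\mu=1/2-\lambda>0$, and Assumption 3.1 holds.

**Lemma 6.1.** Every solution of $\dot z=F(z)+\lambda z$ converges to an equilibrium.

The proof is in Appendix A.3.

**Theorem 6.1.** Almost surely, $k^\lambda(Q_k-Q^*)$ converges to a random vector $Z$ with $F(Z)=-\lambda Z$. Moreover:

1) For visit counts, every entry of $Z$ is nonzero almost surely.

2) For the global clock, if some $\pi'\in\Theta^*$ has $\lambda_{\pi'}>1/2$, then $Z\ge0$ and $Z\ne0$ almost surely.

*Proof.* Integration by parts gives
$$\rho(t):=\int_t^\infty e^{-\mu v}(\Gamma\,dW+dR)=O(e^{-\mu t/2}).$$
The process $z(t)=e^{-\mu t}X(t)+\rho(t)$ satisfies $\dot z=F(z)+\lambda z+O(\|\rho\|)$. By Lemma 3.1, after time $t_0$ it stays within $O(e^{-\mu t_0/2})$ of an unperturbed solution. By Lemma 6.1, $z$ is therefore Cauchy and its limit is an equilibrium. This proves the first claim.

For 1), let $\Psi_t(y)=\lim_{v\to\infty}e^{-\mu(v-t)}Y(v)$, where $Y$ solves (1) with $Y(t)=y$. The limit exists by the same argument, and (4) gives
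$$e^{\mu t}Z-\Psi_t(X(t))\to0\quad\text{almost surely}.\tag{9}$$
Let $h$ be the Euclidean unit vector in the direction $\Gamma^{-1}\mathbf 1$. Put $U=h^\top(W(t+2)-W(t+1))$, and write
$$W(v)=W^\perp(v)+Uh\min\{(v-t-1)_+,1\}.$$
The standard Gaussian $U$ is independent of $(W^\perp,\mathcal G_{t+1})$.

For visit counts, $G(y+a\mathbf 1)=G(y)+\mu a\mathbf 1$ for every scalar $a$. Hence $\Psi_t(y)=\Psi_t^\perp(y)+c_0U\mathbf 1$, where $\Psi_t^\perp$ is driven by $W^\perp$ and $c_0>0$ does not depend on $t$. Item 3) of Proposition 3.1 now gives
$$\mathbb P\big(|\Psi_t(X(t))_x|\le\epsilon\big)\le\epsilon/c_0+o(1).$$
With (9), this shows that $\mathbb P(Z_x=0)=0$.

For 2), let $Y'(t)=\int_{-\infty}^te^{(t-v)A_{\pi'}}\Gamma\,dW(v)$ be the stationary lower comparison system. Since $G(y)\ge A_{\pi'}y$, variation of constants gives $X(t)\ge Y'(t)-o(1)$. Thus $Z\ge0$. Letting $L\to\infty$ in (5) gives
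$$e^{\mu t}\ell Z\ge\ell Y'(t)+\int_t^\infty e^{-\mu(v-t)}\ell\Gamma\,dW(v)-o(1).$$
The first two terms on the right form a stationary ergodic Gaussian process with positive variance. It exceeds $1$ at arbitrarily large times, so $\ell Z>0$. ∎

**Remark 6.1.** Take one state with two identical actions, sampled with probabilities $d_1<d_2$ under the global clock. The two modes have rates
$$\lambda_1=\theta d_1(1-\gamma)<\lambda_2=\theta\min\{d_1,\,d_2(1-\gamma)\},$$
and Assumption 3.1 holds with $u=\mathbf 1$. If $\lambda_1<1/2<\lambda_2$, the lower system of the second action fluctuates at scale $k^{-1/2}$. Q-learning itself almost surely overestimates at scale $k^{-\lambda_1}$.

## 7 Averaged iterate

Let $\omega<1$, $\bar Q_k=k^{-1}\sum_{j=1}^kQ_j$, and $\bar b=\mathbb E\mathcal Y/(1-\omega/2)$. By Theorem 4.1, $\bar b(x)>0$ if $x$ leads to a tie, and $\bar b(x)=0$ otherwise.

### 7.1 Bias and fluctuations

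**Theorem 7.1.** Almost surely, $k^{\omega/2}(\bar Q_k-Q^*)\to\bar b$. If $3/4<\omega<1$, there is a covariance matrix $\Lambda$ with positive diagonal such that, as processes in $v\ge0$,
$$\frac1{\sqrt n}\Big(\sum_{j\le nv}(Q_j-Q^*)-\bar b\,(nv)^{1-\omega/2}\Big)\Rightarrow\Lambda^{1/2}W(v).$$

*Proof.* Let $Y$ be the stationary solution and $\bar y=\mathbb E\mathcal Y$. Define $\phi$ by $\phi(\tau(v))=v^{\omega/2}$. This function is increasing and grows like a power. Proposition 3.1 gives
$$\sum_{j\le k}E_j-\bar b\,k^{1-\omega/2}=\int_0^{\tau(k)}\phi(t)(Y(t)-\bar y)\,dt+O(k^{1-r}).\tag{10}$$
By the ergodic theorem and integration by parts, the integral is $o(k^{1-\omega/2})$. Taking $r>\omega/2$ proves the first claim.

If $\omega>3/4$, we may take $r>1/2$, so the remainder in (10) is $o(\sqrt k)$. Let $Y^y$ be the solution started from $y$, and set
$$\chi(y)=\int_0^\infty(\mathbb EY^y(t)-\bar y)\,dt.$$
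By Lemma 3.1, $\chi$ is finite and Lipschitz. The Markov property shows that
$$M(t)=\chi(Y(t))-\chi(Y(0))+\int_0^t(Y-\bar y)\,dv$$
is a continuous square-integrable martingale with stationary ergodic increments. Thus $\langle M\rangle_t/t\to\Lambda:=\mathbb EM(1)M(1)^\top$.

The integral in (10) equals $\int_0^{\tau(k)}\phi\,dM+O(k^{\omega/2+\epsilon})$. Since $\int_0^{\tau(k)}\phi^2dt=k-1$, this stochastic integral has quadratic variation $k\Lambda+o(k)$. The martingale functional central limit theorem gives the stated convergence.

It remains to show that $\Lambda_{xx}>0$. Add the drift $at$, with $a>0$, to $W_x$ on $[0,1]$. The difference $\Delta$ between the new and old solutions satisfies $\dot\Delta\ge A_{\pi_t}\Delta+a\Gamma e_x^\top$, where $\pi_t$ is greedy for the old solution. Hence $\Delta\ge0$, and $\Delta_x(t)>0$ for $t>0$. The same comparison shows that $\chi$ is monotone. Therefore $M_x(1)$ is strictly increasing in $W_x(1)$ when the corresponding Brownian bridge and all other noise are fixed. Its variance is positive. ∎

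Without ties, $\chi(y)=-T_{\pi^*}^{-1}y$, and $\Lambda$ is the usual Polyak–Ruppert covariance. If $x$ leads to a tie, every interval centered at $\bar Q_k(x)$ with width of order $k^{-1/2}$ has coverage tending to zero. The bias has a known shape in time, however, so it can be removed by regression.

**Corollary 7.1.** Let $3/4<\omega<1$, and fix $x$ and an integer $J\ge3$. Split $Q_1(x),\dots,Q_{Jn}(x)$ into $J$ consecutive batches of length $n$. Regress the batch means by least squares on an intercept and on
$$z_i=i^{1-\omega/2}-(i-1)^{1-\omega/2},\qquad i=1,\dots,J.$$
Let $\hat Q$ be the fitted intercept and $\hat s$ its usual standard error. Then $\sqrt n\,\hat s$ is tight, and $(\hat Q-Q^*(x))/\hat s$ converges in law to Student's $t$ with $J-2$ degrees of freedom, with or without ties.

*Proof.* By Theorem 7.1, the $i$th batch mean is
$$Q^*(x)+\bar b(x)n^{-\omega/2}z_i+n^{-1/2}\varepsilon_{n,i},\qquad\varepsilon_n\Rightarrow N(0,\Lambda_{xx}I_J).$$
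The fitted intercept and the residuals do not depend on the coefficient of $z_i$. The claim follows from the Gaussian linear model and the continuous mapping theorem. ∎

### 7.2 Comparative analysis

The step-size conditions of [3] imply $\lambda\ge2$. Theorem 4.1 shows that the exact order in that setting is $k^{-1/2}$. The limit depends on the behavior policy only through $d$, so the mixing time does not enter it.

Linear theory predicts the rate $\sqrt{\log k/k}$ at the critical visit-count step-size. Theorem 5.2 shows that this prediction fails exactly when a tie is recurrent. In Proposition 5.1, the same condition decides whether switching multiplies the error by $\sqrt H$. This is the factor that separates Q-learning from temporal-difference learning in the worst-case analysis of [8].

## 8 Conclusion

We have determined the limit laws of asynchronous Q-learning without assuming a unique optimal policy. For visit-count step-sizes, the classification covers every $\theta$ and every finite MDP satisfying Assumptions 2.1 and 2.2. All results are asymptotic for a fixed MDP, and the coverage in Corollary 7.1 is not claimed to be uniform over near-ties.

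For the global clock, the limit laws for $\lambda\le1/2$ remain open without Assumption 3.1. We have also not determined when $Z$ vanishes outside the two cases of Theorem 6.1. Extending the fluctuation result of Theorem 7.1 to $\omega\le3/4$ would require a finer approximation than Proposition 3.1.

## Appendix

### A.1 Proof of Proposition 3.1

We use the following consequence of martingale convergence and Kronecker's lemma. If martingale differences have predictable bounds of order $O(j^{-a})$, where $0\le a<1/2$, then their partial sums are $O(k^{1/2-a+\epsilon})$.

Let $P^\beta$ be the transition matrix of $(x_k)$. For each $x$, irreducibility gives a solution $g$ of $g-P^\beta g=\mathbf 1_{\{x\}}-d(x)$. Thus
$$\mathbf 1\{x_k=x\}-d(x)=\big[g(x_{k+1})-P^\beta g(x_k)\big]+g(x_k)-g(x_{k+1}).\tag{11}$$
It follows that $N_k(x)=d(x)k+O(k^{1/2+\epsilon})$. Consequently $k^\omega\alpha_k=\vartheta(x_k)+\delta_k$, where $\delta_k=O(k^{-1/2+\epsilon})$ is known before the $k$th transition.

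**Coupling.** Let $\zeta_k=r_k+\gamma V^*(s_{k+1})-Q^*(x_k)$. Take independent Brownian motions $B_x$ and an independent $\sigma$-field $\mathcal U$ for auxiliary randomization.

Skorokhod's embedding [23, Chapter 14] realizes a centered random walk with bounded steps as a Brownian motion observed at stopping times. The gaps between these times are i.i.d., have finite variance, and have mean equal to the variance of a step. Apply it in $B_x$ to the law of $\zeta_k/(\sigma(x)\sqrt{d(x)})$ given $x_k=x$. The gaps then have mean $1/d(x)$.

Use $\mathcal U$ to draw a reward and a next state conditionally on each embedded step. Use it also for the initial pair and the actions. Let the $i$th visit to $x$ consume the $i$th sample attached to $B_x$. This gives the correct law of the trajectory.

After $k$ transitions, $B_x$ has been used up to time $k+O(k^{1/2+\epsilon})$. The reflection principle and the Borel–Cantelli lemma then give
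$$\sum_{j<k}\mathbf 1\{x_j=x\}\vartheta(x)\zeta_j=\Gamma_{xx}B_x(k)+O(k^{1/4+\epsilon}).\tag{12}$$
Define
$$W(\tau(v))=\int_1^vz^{-\omega/2}dB(z),\qquad\mathcal G_{\tau(v)}=\mathcal U\vee\sigma(B(z):z\le v),$$
and extend $W$ to negative times using $\mathcal U$. If $\omega=1$, then with probability tending to one, the samples needed for $X(t)$ use $B$ only before time $e^{t+1}$. Stopping the construction whenever a later sample is requested proves item 3).

**Noise decomposition.** Put $D_k(s)=\max_aQ_k(s,a)-V^*(s)$ and
$$h_k=\gamma PD_k-E_k,\qquad\zeta_k'=\gamma D_k(s_{k+1})-\gamma(PD_k)(x_k).$$
Both $h_k$ and $\zeta'_k$ are bounded by $2\|E_k\|$. Since $E_k\to0$, eventually $D_k=\mathcal ME_k$, and then $Kh_k=F(E_k)$. The $x$th entry of $k^\omega(E_{k+1}-E_k)-Kh_k$ is
$$\mathbf 1\{x_k=x\}\big[\vartheta(x)\zeta_k+\vartheta(x)\zeta_k'+\delta_k(\zeta_k+\zeta_k')+\delta_kh_k(x)\big]+\vartheta(x)\big(\mathbf 1\{x_k=x\}-d(x)\big)h_k(x).$$

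The first term in brackets is covered by (12). The next two are martingale differences with predictable bounds $O(\|E_k\|+|\delta_k|)$. The fourth is $O(|\delta_k|\|E_k\|)$.

By (11), the final term is the sum of a martingale difference of order $\|E_k\|$, the increment of a bounded sequence, and $\vartheta(x)g(x_{k+1})(h_{k+1}-h_k)(x)$. This last remainder is $O(k^{-\omega})$.

Let $S$ be the linearly interpolated partial sum of all these terms except that remainder. Its increments are bounded, so
$$dE=v^{-\omega}\big(F(E)\,dv+dS+O(v^{-\omega})\,dv\big).\tag{13}$$
For $0\le a<1/2$, the preceding bounds show that
$$E(v)=O(v^{-a})\quad\text{implies}\quad S(v)-\Gamma B(v)=O\big(v^{\max\{1/4,\,1/2-a\}+\epsilon}\big).\tag{14}$$

**Comparison.** Let $0<r\le\omega$, and suppose that continuous paths $\mathcal E$ and $S'$ satisfy
$$d\mathcal E=v^{-\omega}\big(F(\mathcal E)\,dv+dS'+O(v^{-r})\,dv\big),\qquad S-S'=O(v^{\omega-r}).$$
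Then $\Delta=E-\mathcal E-v^{-\omega}(S-S')$ is absolutely continuous, and
$$\dot\Delta=v^{-\omega}\big(F(\mathcal E+\Delta)-F(\mathcal E)+O(v^{-r})\big).$$
Lemma 3.1 gives $\frac{d}{dv}\|\Delta\|_u\le v^{-\omega}(-\lambda'\|\Delta\|_u+O(v^{-r}))$. Comparing with a large multiple of $v^{-r}$, we obtain
$$E-\mathcal E=O(v^{-r}),\quad\text{provided that }\omega<1\text{ or }r<\lambda.\tag{15}$$

**The case $\omega<1$.** Take $\mathcal E(v)=v^{-\omega/2}Y(\tau(v))$ and $S'=\Gamma B$. Then $\mathcal E=O(v^{-\omega/2+\epsilon})$, and the extra drift in its equation is $-\frac\omega2v^{\omega-1}\mathcal E$. If $E=O(v^{-a})$, then (14) shows that (15) applies for all positive
$$r<\min\{\omega-1/4,\ a+\omega-1/2,\ 1-\omega/2\}.$$
Thus $a$ may be replaced by any number below $\min\{\omega/2,\,a+\omega-1/2\}$. Starting from $a=0$, finitely many repetitions give $a>1/4$. One more application proves item 1).

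**The case $\omega=1$.** By (14) with $a=0$, we have $S=O(v^{1/2+\epsilon})$. Taking $\mathcal E=S'=0$ in (15) gives $E=O(v^{-a})$ for some $a>0$. Using (14) again, $S-\Gamma B=O(v^{1/2-\eta})$ for some $\eta\in(0,1/2)$. Changing variables in (13) gives item 2), with
$$R(t)=-\int_{e^t}^\infty\Big(v^{-1/2}\,d(S-\Gamma B)+O(v^{-3/2})\,dv\Big)=O(e^{-\eta t}),$$
where the bound follows by integration by parts. ∎

### A.2 Proof of Lemma 5.1

Let $\mathcal C$ be the union of the supports of the balanced vectors. These vectors form a convex cone, so without a recurrent tie, $\mathcal C$ contains at most one pair at each state. Choose $\pi_0\in\Theta^*$ that selects this pair whenever it exists, and put $A_0=A_{\pi_0}$. The balanced vectors are then exactly the $q\ge0$ with $qA_0=0$.

Since $A_\pi u\le0$, conjugation by $\operatorname{diag}(u)$ turns every $A_\pi$ into a sub-Markov generator. The transition matrices of all signals are therefore nonexpansive in the norm $\|p\|_*=\sum_x|p(x)|u(x)$. Also, $e^{tA_0}$ converges exponentially to a projection $\Phi_\infty$. Hence
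$$\|A_0e^{tA_0}\|\le Ce^{-ct},\qquad\|p-p\Phi_\infty\|_*\le C\|pA_0\|_*.\tag{16}$$

**Bounded variation.** Hoffman's bound [21] states that, for a fixed matrix $M$, every $\nu\ge0$ lies within $C\|\nu M\|$ of the cone $\{\nu'\ge0:\nu'M=0\}$.

Let $p\in\mathcal P(e_x)$ and $\nu=\int_0^Lp_t\,dt$. Integrating (2) shows that $\nu$ satisfies the linear equations defining a balanced vector up to an error bounded independently of $p$ and $L$. Hoffman's bound gives $\nu(s,a)\le C$ for $(s,a)\notin\mathcal C$. Using (2) again,
$$\int_0^\infty f_{p_t}(s)\mathbf 1\{\pi_t(s)=a\}\,dt\le C\qquad\text{for }(s,a)\notin\mathcal C.$$
If $\pi_t(s)\ne\pi_0(s)$, then $(s,\pi_t(s))\notin\mathcal C$. Thus $\dot p_t=p_tA_0+\rho_t$ with $\int_0^\infty\|\rho_t\|_*dt\le C$. Variation of constants and (16) now give
$$\int_0^\infty\big(\|p_tA_0\|_*+\|\dot p_t\|_*\big)\,dt\le C.\tag{17}$$

**From itineraries to paths.** Fix an itinerary with values $q_1,\dots,q_n$, and put $q_0=e_x$. For each $i$, some signal of finite duration steers $q_{i-1}$ to within $\epsilon$ of $q_i$. Start this signal at $L$ times the left endpoint of the $i$th step, and use $\pi_0$ in between.

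By nonexpansiveness, $v\mapsto p_{Lv}$ is within $n\epsilon$ of the itinerary outside a set whose measure tends to zero as $L\to\infty$. Since $\epsilon$ is arbitrary, the itinerary is an $L^1$ limit of rescaled paths. It also inherits the variation bound in (17).

**From paths to itineraries.** Given $p\in\mathcal P(e_x)$, divide $[0,L]$ into $n$ equal blocks. By (17), the $i$th block contains a time $t_i$ with $\|p_{t_i}A_0\|_*\le Cn/L$. Put $t_0=0$, let $\Phi_i$ be the transition matrix of the signal from $t_{i-1}$ to $t_i$, and define
$$q_0=e_x,\qquad q_i=q_{i-1}\Phi_i\Phi_\infty.$$
For $i\ge1$, the vector $q_i$ is balanced and $q_{i-1}\to q_i$. By (16) and induction, $\|q_i-p_{t_i}\|_*\le Cin/L$. With (17), this gives
$$\int_0^1\|p_{Lv}-q_{\lceil nv\rceil}\|_*\,dv\le C/n+Cn^2/L.$$
For $n=\lceil L^{1/3}\rceil$, the right side tends to zero uniformly in $p$.

**Passage to the limit.** If $f$ has bounded size and variation and $w'$ is smooth, then
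$$\Big|\int_0^1f\,dw\Big|\le C\sup_v\|w(v)-w'(v)\|+C\sup_v\|\dot w'(v)\|\int_0^1\|f\|_*\,dv.$$
Apply this to the differences in the two approximations above. Let $L\to\infty$, and then let $w'\to w$ uniformly. ∎

### A.3 Proof of Lemma 6.1

We use a continuous-time form of Ishikawa's argument [22]. After rescaling the coordinates by $u$ and time by a constant, the proof of Lemma 3.1 shows that the equation takes the form $\dot z=\mathcal N(z)-z$. Here $\mathcal N$ is nonexpansive in $\|\cdot\|$ and $\mathcal N(0)=0$.

The flow is nonexpansive, so $z$ is bounded and $\|\dot z\|$ decreases to some $r\ge0$. Put $g(t)=\frac{d}{dt}\mathcal N(z(t))$. Almost everywhere, $\|g\|\le\|\dot z\|$ and $\ddot z=g-\dot z$.

Fix $L,\epsilon>0$, and take $t$ with $\|\dot z(t)\|\le r+\epsilon$. Choose $x$ with $|\dot z_x(t+L)|\ge r$. Assume that this entry is nonnegative, the other sign being symmetric. Variation of constants gives
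$$\int_0^Le^{-(L-v)}\big(r+\epsilon-g_x(t+v)\big)\,dv\le\epsilon.$$
The integrand is nonnegative, so
$$\mathcal N(z(t+L))_x-\mathcal N(z(t))_x\ge rL-\epsilon e^L.$$
The left side is bounded independently of $t$ and $L$. Letting $\epsilon\to0$ and then $L\to\infty$ gives $r=0$.

Thus every limit point of $z$ is an equilibrium. The distance from $z$ to an equilibrium is nonincreasing, so $z$ converges. ∎
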